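# NULL FUNCTIONS AND THE GLIVENKO–CANTELLI PROBLEM

Claude

*Autonomous unpublished manuscript*

We prove that an order bounded class of integrable functions, on an arbitrary complete probability space, is a Glivenko–Cantelli class if and only if two conditions hold: its pointwise closure consists of measurable functions, and the differences of almost everywhere equal members of this closure form a Glivenko–Cantelli class. The proof rests on a structure theorem for countable order bounded classes with measurable closure. If such a class shatters almost every finite sample, then almost every infinite sample is shattered by members of the closure that coincide outside a null set. For these classes, the null differences determine the asymptotic discrepancy within a factor 4, both for empirical means and for $U$-statistics. We also obtain the corresponding criterion under ergodic sampling for pointwise compact, order bounded classes that are totally bounded in $L^1$, and a criterion for the law of large numbers in a Banach space. No special axiom of set theory is used.

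*Key words and phrases.* Uniform law of large numbers, stable set, pointwise compactness, shattering, $U$-process.

## 1. Notation and statement of results

Throughout, $(\Omega,\Sigma,P)$ is a complete probability space, and $P^n$, $P^\infty$ are its powers. Functions are real valued and defined everywhere. Two functions that agree a.e. are *not* identified. Classes are nonempty. A class $Z$ is *order bounded* if there is an integrable $F$ such that $|f|\le F$ everywhere for all $f\in Z$. Its closure $\bar Z$ for pointwise convergence is then compact. We say that $Z$ has *measurable closure* if all members of $\bar Z$ are measurable.

For $s\in\Omega^\infty$ and an order bounded class $Z$ of measurable functions, put
$$Q_n(s)(f)=\frac1n\sum_{i\le n}f(s_i),\qquad D_n(Z,s)=\sup_{f\in Z}|Q_n(s)(f)-E(f)|.$$
The class is *Glivenko–Cantelli* if $D_n(Z,s)\to0$ a.s. Its *asymptotic discrepancy* is
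$$\delta(Z)=\lim_n\int^*D_n(Z,s)\,dP^\infty(s).$$
By subadditivity, the limit exists and equals the infimum.

Talagrand [12] proved that such a class is Glivenko–Cantelli exactly when it is stable, a condition on the patterns that $Z$ traces on random samples. Stability had been devised by Fremlin and Talagrand as a sufficient condition for measurable closure. It is not necessary. In [10] the coin-tossing measure is extended in such a way that the coordinate functions have measurable closure. For countable classes and Lebesgue measure, measurable closure implies stability under the continuum hypothesis [11], but not in a model of Shelah and Fremlin [9]. One would therefore like to know what separates compactness from the uniform law of large numbers.

The standard example of a class that is not Glivenko–Cantelli is the class of finite subsets of $[0,1]$. It fails because null sets can contain the whole sample. Our main result is that null sets account for the entire gap.

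**DEFINITION 1.** The class of *null differences* of $Z$ is
$$N(Z)=\{f-g;\ f,g\in\bar Z,\ f=g\text{ a.e.}\}.$$

**THEOREM 2.** *For an order bounded class $Z$ of measurable functions, the following are equivalent:*

(a) *$Z$ is a Glivenko–Cantelli class;*

(b) *$Z$ has measurable closure, and $N(Z)$ is a Glivenko–Cantelli class.*

As an illustration, let $Z$ consist of the indicators of the half-lines $(-\infty,t]$, and let $P$ have a continuous, strictly increasing distribution function. A member of $N(Z)$ is nonzero at one point at most. Thus $D_n(N(Z),s)\le1/n$, and the classical theorem follows.

Neither half of (b) can be omitted (Example 14). For sets, the theorem takes the following form.

**THEOREM 3.** *Let $\mathscr C$ be a pointwise closed class of measurable sets. Then $\mathscr C$ is not a Glivenko–Cantelli class if and only if there is $A\in\Sigma$, $P(A)>0$, such that for every $n$ the set*
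$$\{s\in A^n;\ \exists\, C,C'\in\mathscr C,\ P(C\triangle C')=0,\ \{s_1,\dots,s_n\}\subset C\setminus C'\}$$
*has outer measure $P(A)^n$.*

The difficulty is to produce any null differences at all. A class may consist of independent functions, no two of which are close in measure. The next theorem shows that, if the closure is measurable, the oscillations of a countable class nevertheless reappear inside null sets.

**DEFINITION 4.** Let $u,v$ be measurable functions. A class $B$ *shatters* a finite or infinite sequence $(s_i)$ between $u$ and $v$ if, for every set $I$ of indices, some $f\in B$ satisfies
$$f(s_i)\le u(s_i)\quad(i\in I),\qquad f(s_i)\ge v(s_i)\quad(i\notin I).$$
The pair $(u,v)$ is a *witness* for a countable class $B$ if, for every $n$, $B$ shatters $P^n$-almost every $s\in\Omega^n$ between $u$ and $v$. We do not require $u<v$.

**THEOREM 5.** *Let $Z$ be countable and order bounded, with measurable closure, and let $(u,v)$ be a witness for $Z$. Then for $P^\infty$-almost every $s$ there are a null set $M\subset\Omega$ and a compact set $H\subset\bar Z$ such that the members of $H$ all coincide outside $M$, and $H$ shatters the infinite sequence $s$ between $u$ and $v$.*

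The levels $u,v$ are the same in the hypothesis and in the conclusion. This gives a quantitative result.

**THEOREM 6.** *Let $Z$ be countable and order bounded, with measurable closure. Then*
$$\delta(Z)\le\delta(N(Z))\le4\delta(Z).$$
*Moreover, given $\varepsilon>0$, for almost every $s$ there is a single $h\in N(Z)$ such that $\liminf_nQ_n(s)(h)\ge\delta(Z)-\varepsilon$.*

More can be said when the class is totally bounded in $L^1$. By Fremlin's subsequence theorem [4], this is automatic for an order bounded class with measurable closure when $P$ is perfect, for example when $P$ is a Radon measure. If $\mu$ is a shift-invariant probability on $\Omega^\infty$ with one-dimensional marginal $P$, define $\delta_\mu$ like $\delta$, with $\mu$ in place of $P^\infty$.

**THEOREM 7.** *Let $Z$ be order bounded and totally bounded in $L^1$, with measurable closure.*

(a) *If $Z=\bar Z$ and $\mu$ is ergodic, then*
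$$\tfrac12\delta_\mu(N(Z))\le\delta_\mu(Z)\le2\delta_\mu(N(Z)).$$

(b) *If $Z$ is countable, then $\delta(Z)\le\sup_{h\in\bar Z}\delta(Z_h)$, where $Z_h=\{f\in\bar Z;\ f=h\text{ a.e.}\}$.*

Part (a) applies in a setting where stability no longer guarantees uniform convergence [8]. We do not know whether (b) holds without total boundedness. In Section 4 the inequalities of Theorem 6 are extended to $U$-statistics, and Theorem 2 is applied to Banach space valued maps.

The closest earlier work concerns pointwise compact classes with $N(Z)=\{0\}$. A. Bellow (Ionescu Tulcea) asked whether these are always metrizable. Affirmative answers for convex classes, for perfect measures, and under the continuum hypothesis can be found in [7], [11, Chapter 12] and [5, §§463, 536]. Theorem 2 gives the affirmative answer without these hypotheses (Corollary 13). Our concern, however, is with classes that do have null differences. These need not be metrizable even when they are Glivenko–Cantelli, as the closure of the half-lines shows.

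Several ideas are borrowed. The use of minimal compact sets to reduce an essential oscillation (Lemma 10) comes from the treatment of Bellow's question under the continuum hypothesis; see [5, 536D]. Lemma 8 is modeled on the Borel–Cantelli argument for unions of closed null sets; see [3]. Lemma 12 adapts the proofs of Lemma 9 and Theorem 16(b) of [12].

Section 2 proves Theorem 5 and is the heart of the paper. It first shatters uncountably many infinite samples at once (Proposition 9). It then reduces the oscillation to zero while keeping one whole sample shattered (Proposition 11). Section 3 derives the laws of large numbers. A reader who wants Theorem 2 only for perfect $P$ can replace Section 2 by Fremlin's theorem and Theorem 7(a).

## 2. Shattering inside null sets

Let $\kappa$ be the least cardinality of a family $\mathscr G\subset\mathbb N^{\mathbb N}$ such that
$$\forall\sigma\in\mathbb N^{\mathbb N},\ \exists g\in\mathscr G,\ \forall k,\quad g(k)\ne\sigma(k).\tag{1}$$
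Clearly $\kappa\le2^{\aleph_0}$, and a diagonal argument shows that $\kappa$ is uncountable. By minimality, given fewer than $\kappa$ sequences, some $\sigma$ agrees with each of them at least once. Splitting $\mathbb N$ into infinitely many infinite sets and applying this on each of them, we get

(2) *Given fewer than $\kappa$ members of $\mathbb N^{\mathbb N}$, some $\sigma$ agrees with each of them infinitely often.*

By results of Miller and Bartoszyński (see [2]), $\kappa$ is the least number of meager sets that cover $\mathbb R$. We shall not need this fact. The first half of our argument uses only (2), and the second half uses (1). This is why the value of $\kappa$ plays no role.

Fix $Z,u,v$ as in Theorem 5. Shattering is always between $u$ and $v$. For $x\in\Omega$, consider the closed sets
$$C^0(x)=\{f\in\bar Z;\ f(x)\le u(x)\},\qquad C^1(x)=\{f\in\bar Z;\ f(x)\ge v(x)\}.$$
Call $B\subset Z$ *rich* if $(u,v)$ is a witness for $B$. For $s\in\Omega^\infty$ and $e\in\{0,1\}^m$, put
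$$B(s,e)=B\cap\bigcap_{i\le m}C^{e_i}(s_i).$$

**LEMMA 8.** *Let $\mathscr B$ be a family of fewer than $\kappa$ rich sets. For almost every $s\in\Omega^\infty$, the set $B(s,e)$ is rich for all $B\in\mathscr B$ and all finite patterns $e$.*

PROOF. Let $\mathscr J_k$ be the countable collection of finite sets $J\subset Z$ such that
$$P^k(\{t\in\Omega^k;\ J\text{ does not shatter }t\})\le2^{-k}.$$
A rich set is countable, and finitely many of its members suffice to shatter any $k$-tuple that it shatters. Hence every rich set contains a member of $\mathscr J_k$, for every $k$. By (2), we can choose $J_k\in\mathscr J_k$ so that each $B\in\mathscr B$ contains $J_k$ for infinitely many $k$.

Fix $m$. For $k>m$ put
$$p_k(s)=P^{k-m}(\{t;\ J_k\text{ does not shatter }(s_1,\dots,s_m,t_1,\dots,t_{k-m})\}).$$
Then $\int p_k\,dP^\infty\le2^{-k}$, so $p_k(s)\to0$ outside a null set. This null set does not depend on $B$.

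Take $s$ outside it, and let $B\in\mathscr B$, $e\in\{0,1\}^m$ and $n\ge1$. Whenever $J_k\subset B$ and $k\ge m+n$, the set $B(s,e)$ shatters a random $n$-tuple with probability at least $1-p_k(s)$. There are arbitrarily large such $k$, so $B(s,e)$ is rich. It remains to take the union of the null sets over $m$. □

A family $(C_j^0,C_j^1)_{j\in L}$ of pairs of closed sets is *independent on* a compact set $H$ if
$$H\cap\bigcap_{j\in L'}C_j^{e(j)}\ne\varnothing$$
for every finite $L'\subset L$ and every $e\in\{0,1\}^{L'}$. By compactness, the same then holds for infinite $L'$. The two sets of a pair need not be disjoint.

**PROPOSITION 9.** *Let $S\subset\Omega^\infty$ have positive outer measure. There are sequences $s^\xi\in S$, $\xi<\kappa$, such that the pairs $(C^0(s_i^\xi),C^1(s_i^\xi))$, for $(\xi,i)\in\kappa\times\mathbb N$, are independent on $\bar Z$.*

PROOF. We choose the $s^\xi$ by induction, in such a way that all the sets
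$$Z(s^{\xi_1},e^1)\cap\dots\cap Z(s^{\xi_r},e^r),\qquad\xi_1<\dots<\xi_r,\tag{3}$$
are rich. Here the $e^l$ are finite patterns, and for $r=0$ the set is $Z$.

At stage $\xi$, the sets (3) that involve only earlier indices number at most $|\xi|+\aleph_0<\kappa$. Since $S$ is not null, we can pick $s^\xi\in S$ outside the exceptional set that Lemma 8 attaches to them. This continues the induction. Rich sets are nonempty, so the pairs are independent. □

We turn to the second half of the argument. For a nonempty closed $H\subset\bar Z$, let
$$o(H)=\operatorname*{ess\,sup}_{f,g\in H}\,(f-g),\qquad w(H)=E(o(H)).$$
The essential supremum is taken in the lattice of measurable functions. This is where measurable closure is used. It equals a.e. the supremum over some countable set of pairs $(f,g)$. The number $w(H)$ is finite and increases with $H$. It vanishes exactly when any two members of $H$ agree a.e.

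Let $T$ be the set of finite sequences from a countable alphabet. A *system in $H$* is a family $(H_q)_{q\in T}$ of nonempty closed subsets of $H$ such that $H_{q'}\subset H_q$ whenever $q'$ extends $q$.

**LEMMA 10.** *Let $(H_q)$ be a system in $H$, and suppose that $w(H)>0$. There is a system $(H'_q)$, with $H'_q\subset H_q$ for all $q$, such that $w(H'_q)<w(H)$ for at least one $q$.*

PROOF. By compactness, the termwise intersection of a chain of systems is a system. By Zorn's lemma there is a minimal system $(H'_q)$ below $(H_q)$.

Suppose that $w(H'_q)=w(H)$ for all $q$. Then $o(H'_q)=o(H)$ a.e. for all $q$. Since $T$ is countable and $w(H)>0$, there are $x\in\Omega$ and $c>0$ such that
$$\sup_{f,g\in H'_q}(f(x)-g(x))\ge c\qquad\text{for all }q\in T.$$
Pick $f_0\in H'_\varnothing$, and let $U=\{f;\ |f(x)-f_0(x)|<c/3\}$. No $H'_q$ is contained in the open set $U$. Hence $(H'_q\setminus U)$ is a system. It omits $f_0$, which contradicts minimality. □

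**PROPOSITION 11.** *Let $(C_j^0,C_j^1)_{j\in\kappa\times\mathbb N}$ be pairs of closed sets that are independent on $\bar Z$. There are $\xi<\kappa$ and a closed set $H\subset\bar Z$ such that $w(H)=0$ and the pairs indexed by $\{\xi\}\times\mathbb N$ are independent on $H$.*

PROOF. *Step 1.* We choose functions $g_\xi:\omega_1\times\mathbb N\to\mathbb N$, $\xi<\kappa$, with the following property.

(4) *For every $\alpha<\omega_1$ and every $\sigma:\alpha\times\mathbb N\to\mathbb N$, some $g_\xi$ differs from $\sigma$ at every point of $\alpha\times\mathbb N$.*

For a given $\alpha>0$ the set $\alpha\times\mathbb N$ is countably infinite, so $\kappa$ functions suffice by (1). We extend them arbitrarily and take the union over $\alpha$, noting that $\aleph_1\cdot\kappa=\kappa$.

Since $\kappa\le2^{\aleph_0}$, the product $\{0,1\}^{\kappa\times\mathbb N}$ has a countable dense subset $\Delta$, by the Hewitt–Marczewski–Pondiczery theorem. Let $T$ be the set of finite sequences from $\mathbb N\times\Delta$.

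*Step 2.* Suppose that the proposition is false. By induction on $\alpha<\omega_1$ we construct decreasing closed sets $K_\alpha$ and sequences $\sigma(\alpha,\cdot)\in\mathbb N^{\mathbb N}$. Writing
$$\Xi_\alpha=\{\xi<\kappa;\ g_\xi(\beta,k)\ne\sigma(\beta,k)\text{ for all }\beta<\alpha\text{ and all }k\},$$
we require that $w(K_{\alpha+1})<w(K_\alpha)$ and that

(5) *the pairs indexed by $\Xi_\alpha\times\mathbb N$ are independent on $K_\alpha$.*

This will finish the proof, since there is no strictly decreasing $\omega_1$-sequence of real numbers.

Let $K_0=\bar Z$. At a limit ordinal, take the intersection of the preceding sets. Then (5) holds by compactness, because the sets $\Xi_\alpha$ decrease.

*Step 3.* Suppose that $K_\alpha$ has been constructed. By (4), $\Xi_\alpha$ is nonempty. Since the proposition is assumed false, (5) gives $w(K_\alpha)>0$.

Let $q=((n_1,d_1),\dots,(n_m,d_m))\in T$ and $\xi\in\Xi_\alpha$. We say that $q$ *catches $\xi$ at $k$* if $k$ is the least index $\le m$ for which $n_k=g_\xi(\alpha,k)$. Let $H_q$ be the intersection of $K_\alpha$ with all the sets
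$$C_{(\xi,i)}^{\,d_k(\xi,i)},\qquad\text{where }q\text{ catches }\xi\text{ at }k\text{ and }i\in\mathbb N.$$
Each pair contributes at most one set, so $H_q\ne\varnothing$ by (5). If $q$ catches $\xi$ at $k$, so does every extension of $q$. Thus $(H_q)$ is a system in $K_\alpha$.

Lemma 10 gives a smaller system $(H'_q)$, and a sequence $q=((n_k,d_k))_{k\le m}$ such that $w(H'_q)<w(K_\alpha)$. Fix this $q$. Put $K_{\alpha+1}=H'_q$, and let $\sigma(\alpha,\cdot)$ be any sequence that begins with $n_1,\dots,n_m$. Then $q$ catches no member of $\Xi_{\alpha+1}$.

*Step 4.* We check (5) for $\alpha+1$. Let $L\subset\Xi_{\alpha+1}\times\mathbb N$ be finite, and let $e\in\{0,1\}^L$. Choose $d\in\Delta$ that extends $e$. Let $\xi_1,\dots,\xi_r$ be the first coordinates that occur in $L$. Form $q'$ by appending to $q$ the terms
$$(g_{\xi_l}(\alpha,m+l),\,d),\qquad l=1,\dots,r.$$
Then $q'$ catches each $\xi_l$ at an index greater than $m$. At every such index the second component is $d$. Consequently
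$$\varnothing\ne H'_{q'}\subset H'_q\cap H_{q'}\subset K_{\alpha+1}\cap\bigcap_{j\in L}C_j^{e(j)}.$$
This proves (5) and completes the construction. □

PROOF OF THEOREM 5. Let $S$ be the set of sequences for which the conclusion fails, and suppose that $S$ has positive outer measure. Propositions 9 and 11 give $s\in S$ and a closed set $K\subset\bar Z$, with $w(K)=0$, that shatters $(s_1,\dots,s_m)$ for every $m$.

For each finite pattern, choose a member of $K$ that realizes it. These countably many functions agree a.e., so they coincide outside one null set $M$. The same is then true of the members of their closure $H$. By compactness, $H$ shatters $s$. This contradicts $s\in S$. □

## 3. Uniform laws of large numbers

We use the following results of [12].

(A) An order bounded class of measurable functions is Glivenko–Cantelli if and only if $\delta(Z)=0$ ([12], Theorem 22).

(B) Such a Glivenko–Cantelli class is totally bounded in $L^1$. Indeed, Theorem 6 of [12] gives, for each $\varepsilon>0$, a finite algebra $\mathscr A$ such that $E|f-E(f|\mathscr A)|\le\varepsilon$ for all $f\in Z$.

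(C) Let $Z$ be any class of functions, and let $(b(f))_{f\in Z}$ be a bounded family of numbers with $\sup_f|Q_n(s)(f)-b(f)|\to0$ a.s. Then $Z$ consists of integrable functions, is order bounded, and is Glivenko–Cantelli. The numbers $b(f)$ and their bound may also depend on $s$ ([12], Theorem 22, condition (IV) and the last assertion).

(D) Say that a class $Y$ *dominates* a measurable function $r$ if, for every $n$, the set
$$A_n(Y)=\{s\in\Omega^n;\ \exists f\in Y,\ \forall i\le n,\ f(s_i)>r(s_i)\}$$
has outer measure 1. If $Y$ is order bounded, then $\int^*\sup_{f\in Y}Q_n(f)\,dP^\infty$ converges to the supremum of $E(r)$ over the functions $r$ dominated by $Y$ ([12], Theorem 19).

(E) If $\mathscr C$ is a Glivenko–Cantelli class of sets, so is $\{C\setminus C';\ C,C'\in\mathscr C\}$ ([12], Theorem 2 and Proposition 24).

**LEMMA 12.** *Let $Z$ be a countable, order bounded class of measurable functions, and let $a>0$. There is a witness $(u,v)$ for $Z$, with $u$ and $v$ integrable, such that $E(v-u)\ge\delta(Z)-3a$.*

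PROOF. *Step 1.* Write $B^\circ=\{f-E(f);\ f\in B\}$. By (D), the class $Z^\circ\cup(-Z^\circ)$ dominates an integrable $r$ with $E(r)>\delta(Z)-a$.

If a finite union of countable classes dominates $r$, then one of them does. Indeed, for countable $Y$ the sets $A_n(Y)$ are measurable, their measures decrease with $n$, and $A_{kn}(Y)\subset A_n(Y)^k$. So these measures tend to 0 unless $Y$ dominates $r$.

If $(u,v)$ is a witness for $-Z$, then $(-v,-u)$ is one for $Z$. We may therefore assume that $Z^\circ$ dominates $r$. Call $B\subset Z$ *large* if $B^\circ$ dominates $r$.

The weak closure of $Z$ in $L^1$ is weakly compact, because $Z$ is order bounded. It is metrizable, because it lies in a separable subspace. By compactness and the remark on finite unions, it contains a point $h$ such that $Z\cap V$ is large for every weak neighborhood $V$ of $h$. Put
$$u=h+a,\qquad v=r+E(h)-a.$$
Then $E(v-u)>\delta(Z)-3a$.

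*Step 2.* Fix $m,n\ge0$. Using a countable base of neighborhoods of $h$, we see that for almost every $s\in\Omega^m$ there is a sequence $f_l\in Z$ that converges weakly to $h$ and satisfies $f_l(s_i)\ge v(s_i)$ for all $l$ and all $i\le m$. Fix such an $s$. Let $R_l=\{f_l\le u\}$. Passing to a subsequence, we may assume that $1_{R_l}$ converges weakly in $L^2$ to some $\varphi\ge0$.

Let $R=\{\varphi=0\}$. Then $P(R\cap R_l)\to0$, so order boundedness gives
$$\int_Rh\,dP=\lim_l\int_Rf_l\,dP\ge\int_Ru\,dP=\int_Rh\,dP+aP(R).$$
Hence $\varphi>0$ a.e. The indicators of $R_l^n$ converge weakly to $\varphi^{\otimes n}$, so $\bigcup_lR_l^n$ has measure 1.

Now consider the set of $(s,t)\in\Omega^m\times\Omega^n$ for which some $f\in Z$ satisfies $f(s_i)\ge v(s_i)$ and $f(t_j)\le u(t_j)$ for all $i,j$. It is measurable, since $Z$ is countable. By the above and Fubini's theorem, it has measure 1. Thus $(u,v)$ is a witness. □

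We also record a simple estimate. For $f\in\bar Z$, take a net in $Z$ that converges pointwise to $f$ and along which the integrals converge, say to $b(f)$. Then
$$|Q_n(s)(f)-b(f)|\le D_n(Z,s)\qquad\text{for all }n\text{ and }s.\tag{6}$$

PROOF OF THEOREM 6. Take $(u,v)$ from Lemma 12. By Theorem 5, for almost every $s$ there are $f,g\in\bar Z$, equal a.e., such that $f(s_i)\ge v(s_i)$ and $g(s_i)\le u(s_i)$ for all $i$. Then $h=f-g$ belongs to $N(Z)$, and for all $n$,
$$D_n(N(Z),s)\ge Q_n(s)(h)\ge Q_n(s)(v-u).$$
Integration gives $\delta(N(Z))\ge\delta(Z)-3a$. The strong law for $v-u$ gives the last assertion of the theorem.

For the upper bound, integrate (6) to get $|E(f)-b(f)|\le\delta(Z)$ for $f\in\bar Z$. Hence $\delta(\bar Z)\le2\delta(Z)$. Since $N(Z)\subset\bar Z-\bar Z$, we have $\delta(N(Z))\le2\delta(\bar Z)$. □

PROOF OF THEOREM 7. (a) The first inequality holds because $N(Z)\subset Z-Z$. For the second, fix $n$ and $\varepsilon>0$. Let $Y\subset Z$ be countable and dense for the $L^1$ distance. Put
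$$\rho_\eta(s)=\sup\{|Q_n(s)(f-g)|;\ f,g\in Y,\ \|f-g\|_1<\eta\}.$$
This function is integrable, and it decreases to a limit $\rho_0$ as $\eta\downarrow0$.

We claim that $\rho_0(s)\le D_n(N(Z),s)$ for every $s$. Choose $f_k,g_k\in Y$ with $\|f_k-g_k\|_1<2^{-k}$ and $|Q_n(s)(f_k-g_k)|\to\rho_0(s)$. Then $f_k-g_k\to0$ a.e. So any pointwise cluster point $(f,g)$ of $(f_k,g_k)$ satisfies $f-g\in N(Z)$ and $|Q_n(s)(f-g)|=\rho_0(s)$. This proves the claim.

Let $\psi\ge D_n(N(Z),\cdot)$ be measurable, with $\int\psi\,d\mu=\int^*D_n(N(Z),s)\,d\mu(s)$. Choose $0<\eta<\varepsilon$ such that $\int\rho_\eta\,d\mu\le\int\psi\,d\mu+\varepsilon$. Let $Y_0\subset Y$ be a finite set such that every $f\in Z$ is at distance less than $\eta$ from some $g\in Y_0$.

Given such $f$ and $g$, take a sequence in $Y$ that converges to $f$ in $L^1$ and a.e. Let $f'$ be a pointwise cluster point of this sequence. Then $f-f'\in N(Z)$, and $|Q_n(f'-g)|\le\rho_\eta$ everywhere. Hence $|Q_n(f-g)|\le\psi+\rho_\eta$ everywhere. If $\theta$ denotes the shift, it follows that
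$$D_{kn}(Z,s)\le\frac1k\sum_{j=0}^{k-1}(\psi+\rho_\eta)(\theta^{jn}s)+D_{kn}(Y_0,s)+\eta.$$
We integrate and apply the mean ergodic theorem to the finite class $Y_0$. This gives $\delta_\mu(Z)\le2\int\psi\,d\mu+2\varepsilon$. Now let $n\to\infty$ and $\varepsilon\to0$.

(b) Define $r$ and the large sets as in Step 1 of Lemma 12, replacing $Z$ by $-Z$ if necessary. The norm closure of $Z$ in $L^1$ is compact. So it contains a point $h$ such that every ball centered at $h$ meets $Z$ in a large set. For almost every $s\in\Omega^\infty$ we can therefore choose $f_n\in Z$ with
$$\|f_n-h\|_1<2^{-n},\qquad f_n(s_i)-E(f_n)>r(s_i)\quad(i\le n).$$
A pointwise cluster point $f$ of $(f_n)$ equals $h$ a.e. and satisfies $f(s_i)-E(f)\ge r(s_i)$ for all $i$. In particular $h$ has a representative in $\bar Z$, and $\delta(Z_h)\ge E(r)>\delta(Z)-a$. □

PROOF OF THEOREM 2. (a) ⇒ (b). By (6) and (C), the members of $\bar Z$ are measurable and $\bar Z$ is Glivenko–Cantelli. Hence so is $N(Z)\subset\bar Z-\bar Z$.

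(b) ⇒ (a). By (A), $\delta(N(Z))=0$. Let $Y\subset\bar Z$ be countable. Then $Y$ has measurable closure and $N(Y)\subset N(Z)$, so Theorem 6 gives $\delta(Y)=0$. By (A) and (B), $Y$ is totally bounded in $L^1$.

Since this holds for every countable $Y\subset\bar Z$, the class $\bar Z$ is itself totally bounded. Theorem 7(a), with $\mu=P^\infty$, now gives $\delta(\bar Z)\le2\delta(N(Z))=0$. We conclude by (A). □

PROOF OF THEOREM 3. Suppose that $\mathscr C$ is not Glivenko–Cantelli. By Theorem 2 and (A), $\delta(N(\mathscr C))>0$. The class $N(\mathscr C)$ is symmetric and centered, so by (D) it dominates some $r$ with $E(r)>0$. The set $A=\{r>0\}$ has the required property.

Conversely, suppose that $A$ is given. Let $\mathscr D$ consist of the sets $C\setminus C'$ with $C,C'\in\mathscr C$ and $P(C\triangle C')=0$. For $I\subset\{1,\dots,n\}$, consider the box on which $s_i\in A$ exactly for $i\in I$. The hypothesis shows that $D_n(\mathscr D,s)\ge|I|/n$ on a subset of this box of full outer measure. Summing over $I$ gives $\delta(\mathscr D)\ge P(A)$. By (A) and (E), $\mathscr C$ is not Glivenko–Cantelli. □

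**COROLLARY 13.** *A pointwise compact set $K$ of measurable functions, no two of which agree a.e., is metrizable.*

PROOF. Composing with $\arctan$, we may assume that $K$ is uniformly bounded. Since $N(K)=\{0\}$, Theorem 2 and (B) show that every sequence in $K$ has a subsequence that converges a.e. The pointwise cluster points of this subsequence agree a.e., so there is only one, and the subsequence converges everywhere to a member of $K$. Thus $K$ is compact for the $L^1$ metric, and the identity map from this metric to the pointwise topology is continuous. It is therefore a homeomorphism. □

**EXAMPLE 14.** *Neither condition in Theorem 2(b) implies (a) by itself.*

PROOF. Let $Z$ consist of the coordinate functions on $\{0,1\}^{\mathbb N}$, with the coin-tossing measure. It is not Glivenko–Cantelli. Its closure consists of the limits along ultrafilters, which are group homomorphisms to $\mathbb Z/2\mathbb Z$. Two distinct ones agree on a subgroup of index 2. Such a subgroup cannot have measure 1, since its complement is one of its translates. So $N(Z)=\{0\}$.

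On the other hand, for any set $I$ the coin-tossing measure on $\{0,1\}^I$ has an extension under which each limit of the coordinates along a free ultrafilter equals 1 a.e. This is Talagrand's measure ([10]; [5, §464]). Under it, $Z$ has measurable closure and is still not Glivenko–Cantelli. □

**EXAMPLE 15.** *Countability cannot be dropped from Theorem 7(b) or from Theorem 6. In fact, no inequality $\delta(Z)\le C\delta(N(Z))$ holds for all uniformly bounded classes with measurable closure.*

PROOF. By Example 23 of [12], there is a disjoint family $\mathscr A$ of nonempty finite subsets of $[0,1]$ with $\delta(\mathscr A)=1$ for Lebesgue measure.

Let $Z$ consist of the constants in $[0,1]$ and the functions $\min A+1_A$, $A\in\mathscr A$. This class is pointwise compact and totally bounded, and $\delta(Z)=1$. Yet each $Z_h$ has at most two members.

Next, give $[0,1]\times\{0,1\}^{\mathscr A}$ the completed product of Lebesgue measure and Talagrand's measure. For $0<\eta<1$, let $Z$ consist of the functions
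$$f_A(t,y)=1_A(t)+\eta y_A,\qquad A\in\mathscr A.$$
Then $\delta(Z)\ge1-\eta/2$. The limits along free ultrafilters on $\mathscr A$ take values in $\{0,\eta\}$ and equal $\eta$ a.e. No $f_A$ agrees a.e. with another member of $\bar Z$. Hence $Z$ has measurable closure and $\delta(N(Z))\le\eta$. □

## 4. $U$-statistics and Banach space valued maps

Let $Z$ be an order bounded class of symmetric measurable functions on $\Omega^m$, provided with the completion of $P^m$. For $n\ge m$ and $s\in\Omega^n$, let $U_nf(s)$ be the average of $f(s_{i_1},\dots,s_{i_m})$ over $i_1<\dots<i_m\le n$. Put
$$\delta_U(Z)=\lim_n\int^*\sup_{f\in Z}|U_nf-E(f)|\,dP^n.$$
The sequence decreases, because $U_{n+1}f$ is the average of $U_nf$ over the subsamples of size $n$. Random entropy criteria for the uniform law of large numbers for $U$-statistics are given in [1]. Here too, the null differences decide the question.

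**THEOREM 16.** *Let $Z$ be a countable, order bounded class of symmetric functions on $\Omega^m$, with measurable closure. Then*
$$\delta_U(Z)\le\delta_U(N(Z))\le4\delta_U(Z).$$

PROOF. The upper bound follows as in Theorem 6, from the analogue of (6) for $U_n$.

For the lower bound, fix $n$, and regard $Z_n=\{U_nf;\ f\in Z\}$ as a class on $(\Omega^n,P^n)$. The map $U_n$ is continuous for pointwise convergence, so $\bar Z_n=U_n(\bar Z)$. In particular $Z_n$ has measurable closure.

We check that $N(Z_n)=U_n(N(Z))$. Let $h$ be symmetric and integrable, with $U_nh=0$ a.e. For every bounded probability density $p$,
$$\int h\,p^{\otimes m}\,dP^m=\int(U_nh)\,p^{\otimes n}\,dP^n=0.$$
By homogeneity and polarization, $h$ has integral zero over every measurable rectangle. So $h=0$ a.e. The converse implication is clear.

We now use Hoeffding's averaging device [6]. Split a sample of size $kn$ into $k$ blocks of size $n$, and take the mean of $U_nf$ over the blocks. The average of this mean over all permutations of the sample is $U_{kn}f$. By convexity, $\delta_U(Z)\le\delta(Z_n)$. Theorem 6, and the fact that $\delta$ is an infimum, then give
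$$\delta_U(Z)\le\delta(N(Z_n))\le\int^*\sup_{h\in N(Z)}|U_nh|\,dP^n.$$
It remains to let $n\to\infty$. □

Finally, let $X$ be a Banach space and $\phi:\Omega\to X$ an arbitrary map. Put $S_n(s)=\sum_{i\le n}\phi(s_i)$. Theorem 8 of [12] characterizes the convergence of $S_n/n$ through the stability of the class of all $x^*\circ\phi$ with $\|x^*\|\le1$. By Theorem 2, it is enough to examine the null differences of one compact norming set, which need not be convex. When $X=C(K)$, for instance, the point evaluations suffice.

**THEOREM 17.** *Let $\Gamma\subset X^*$ be weak\* compact, with $\|x\|=\sup_{x^*\in\Gamma}|x^*(x)|$ for all $x\in X$. Then $S_n/n$ converges in norm a.s. if and only if the following three conditions hold:*

(a) $\int^*\|\phi\|\,dP<\infty$;

(b) *$x^*\circ\phi$ is measurable for every $x^*\in\Gamma$;*

(c) *almost surely, $(x^*-y^*)(S_n)/n\to0$ uniformly over the pairs $x^*,y^*\in\Gamma$ such that $x^*\circ\phi=y^*\circ\phi$ a.e.*

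PROOF. The class $Z=\{x^*\circ\phi;\ x^*\in\Gamma\}$ is pointwise compact. Condition (a) says that $Z$ is order bounded, (b) that it has measurable closure, and (c) that $N(Z)$ is Glivenko–Cantelli.

If these conditions hold, then $Z$ is Glivenko–Cantelli by Theorem 2. Since
$$\|S_n(s)/n-S_k(s)/k\|\le D_n(Z,s)+D_k(Z,s),$$
the averages converge a.s.

Conversely, if the averages converge a.s., then $Z$ satisfies the hypothesis of (C), with $b(f)=\lim_nQ_n(s)(f)$. So $Z$ is an order bounded Glivenko–Cantelli class of measurable functions, and (a), (b) and (c) follow. □
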